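# A Short Proof of Strong Duality for Decoupled Expectation Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

The fast expectation propagation algorithm of Seeger and Nickisch [11] rests on their theorem that a decoupled energy has no direction of recession, from which they obtain strong duality by a general minimax theorem. We prove the recession theorem by a single inequality, without case distinctions. We also prove strong duality directly, using neither theorem: the Gaussian means and variances at the inner loop maximum form a saddle point.

## 1 Introduction

Expectation propagation (EP) [6, 8] is widely used when decisions depend on posterior uncertainty. In large models, most of its running time goes into Gaussian variances. Seeger and Nickisch [11] showed how to compute them rarely while keeping a descent guarantee. Their method exchanges a maximum over natural parameters with a minimum over means and variances, and their Theorem 1 serves to justify this exchange.

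In this paper, we give elementary proofs of that theorem (Theorem 1 below) and of the exchange (Theorem 2), both in the generality of [11]. The two proofs are independent. The first observes that the energy stays bounded below after a small linear tilt. The second observes that a maximizer of a concave sum remains one when a smooth summand is replaced by its tangent plane. We also show that the maximum is attained, which is taken for granted in [11].

The model has latent variables $u\in\mathbb R^n$, observations $y\in\mathbb R^m$ with likelihood $N(y|Xu,\sigma^2I)$, and potentials $t_i(s_i)\ge0$ acting on $s=Bu\in\mathbb R^q$, where $B$ has no zero row. Its posterior is

$$
P(u|y)=Z^{-1}N(y|Xu,\sigma^2I)\prod_{i=1}^q t_i(s_i),\qquad 0<Z<\infty. \tag{1}
$$

The potentials need not be log-concave, continuous or strictly positive.

Section 2 sets up the EP energy, and Section 3 reviews decoupling and the earlier proof. The new proofs are in Section 4, followed by a discussion in Section 5. The Appendix derives the consequences for the algorithm.

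## 2 Expectation Propagation

EP replaces $t_i$ by $e^{\kappa_i}$, where $\kappa_i=b_is_i-\frac12\pi_is_i^2$. For $\theta=(\pi,b)$ with $\pi\succeq0$, this gives the Gaussian

$$
Q(u|y)=Z_Q^{-1}N(y|Xu,\sigma^2I)\,e^{\sum_i\kappa_i},
$$

with precision matrix $A(\pi)=\sigma^{-2}X^TX+B^T(\operatorname{diag}\pi)B$. Note that $A(\pi)$ has the same kernel for all $\pi\succ0$.

A second parameter vector $\tilde\theta$ collects the natural parameters of marginals $N(s_i|\mu_i,\rho_i)=Z_i^{-1}e^{\tilde\kappa_i}$. For a fraction $\eta\in(0,1]$, the cavity parameters are $\theta_-=\tilde\theta-\eta\theta$, and

$$
\kappa_{-i}=\tilde\kappa_i-\eta\kappa_i,\qquad \hat Z_i=\int e^{\kappa_{-i}}t_i(s_i)^\eta\,ds_i .
$$

The EP energy is $\phi_\cap(\theta)+\phi_\cup(\tilde\theta)$, where $\phi_\cup=\frac2\eta\sum_i\log Z_i$ and

$$
\phi_\cap=f+h,\qquad f(\theta)=-2\log Z_Q+\text{const},\qquad h(\theta)=-\tfrac2\eta\sum\nolimits_i\log\hat Z_i . \tag{2}
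$$

We suppress the dependence of $h$ on $\tilde\theta$. A divergent integral gives the value $-\infty$. By Hölder's inequality, $f$ and $h$ are jointly concave in $(\theta,\tilde\theta)$, and $h$ is strictly concave in $\theta$ on the convex set

$$
\Theta=\{\theta:\ \pi\succeq0,\ h(\theta)>-\infty\}.
$$

As in [11], the problem is taken to be proper: for each $\tilde\theta$, the energy is finite at some $\theta$ with $\pi\succ0$.

The double loop algorithms of Heskes and Zoeter [5] and Opper and Winther [8] descend on

$$
\phi(\tilde\theta)=\max_{\theta\in\Theta}\phi_\cap(\theta)+\phi_\cup(\tilde\theta).
$$

The maximization is called the inner loop (IL). It is expensive because each gradient of $f$ requires the variances of $Q$.

## 3 Covariance Decoupling

Let $R(\theta,u)=\sigma^{-2}\|y-Xu\|^2+s^T(\operatorname{diag}\pi)s-2b^Ts$, a quadratic in $u$ with Hessian $2A(\pi)$. When $A(\pi)$ is positive definite, Gaussian integration gives

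$$
f(\theta)=\log|A(\pi)|+\min_uR(\theta,u),
$$

which fixes the constant in (2). Following [7, 12], let $g^*(z)$ be the infimum of $z^T\pi-\log|A(\pi)|$ over all $\pi\succeq0$ with $A(\pi)$ positive definite. It is finite for $z\succ0$, and by definition

$$
z^T\pi-g^*(z)\ \ge\ \log|A(\pi)|. \tag{3}
$$

For $v=(z,u)$, the decoupled energy of [11] is

$$
\phi_\cap(v,\theta)=\ell_v(\theta)+h(\theta),\qquad \ell_v(\theta)=z^T\pi-g^*(z)+R(\theta,u). \tag{4}
$$

It is set to $+\infty$ unless $z\succ0$, and to $-\infty$ if $z\succ0$ and $\theta\notin\Theta$. The function $\ell_v(\theta)$ is affine in $\theta$. For $\pi\succeq0$ it is convex in $v$, and $\ell_v(\theta)\ge f(\theta)$ by (3).

If $A(\pi)$ is positive definite, write $v(\theta)=(\mathrm{Var}_Q[s|y],\mathrm E_Q[u|y])$. Then

$$
\ell_{v(\theta)}\ \text{ is the tangent plane of } f \text{ at } \theta. \tag{5}
$$

Indeed, $\log|A(\pi)|$ is concave with gradient $\mathrm{Var}_Q[s|y]\succ0$, so (3) is tight for this $z$, and the mean minimizes $R$. Hence the values agree. Both gradients equal $(\mathrm E_Q[s^2|y],-2\mathrm E_Q[s|y])$, with squares taken componentwise.

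The algorithm of [11] relies on *strong duality*:

$$
\max_\theta\min_v\phi_\cap(v,\theta)=\min_v\max_\theta\phi_\cap(v,\theta), \tag{6}
$$

where the inner extrema are read as infimum and supremum. The proof given there has three stages. First, (4) is identified as a closed proper concave-convex function. Next, directions of recession in $v$ are excluded by treating three cases. Finally, the minimax theorem [10, Theorem 37.3] is applied.

We know of no other proof for the energy (4). Related Lagrangian dualities for the IL are obtained in [3, 4] from the general duality theorem under Slater's condition.

## 4 Simplifying the Duality Proof

Fix $\tilde\theta$. We begin with Theorem 1 of [11].

**Theorem 1.** *Let $\pi\succ0$, let $A(\pi)$ be positive definite, and put $F=\phi_\cap(\cdot,\theta)$. Then $F$ has no nonzero direction of recession: whenever $F(v)$ is finite and $d\ne0$,*

$$
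\lim_{t\to\infty}\frac{F(v+td)-F(v)}t>0 .
$$

**Proof.** Write $d=(d_z,d_u)$ and choose $\alpha>0$ with $\pi-\alpha d_z\succ0$. By (3) at $\pi-\alpha d_z$, every $v'$ satisfies

$$
F(v')-\alpha d^Tv'\ \ge\ \log|A(\pi-\alpha d_z)|+\min_u\big(R(\theta,u)-\alpha d_u^Tu\big)+h(\theta).
$$

The right side is a finite constant, as both $A(\pi-\alpha d_z)$ and $A(\pi)$ are positive definite. Taking $v'=v+td$ shows that the limit, which exists by convexity, is at least $\alpha\|d\|^2$. ∎

The third case of the proof in [11] already perturbs one coordinate of $\pi$. Tilting along $d$ itself handles all directions at once. It is an instance of the classical link between the growth of a convex function and the finiteness of its conjugate near the origin [9].

We could now obtain (6) by the same citation as in [11]. The next proof needs neither that citation nor Theorem 1.

**Theorem 2.** *The IL objective $\phi_\cap(\theta)$ has a unique maximizer $\theta_*\in\Theta$. With $v_*=v(\theta_*)$,*

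$$
\phi_\cap(v_*,\theta)\ \le\ \phi_\cap(\theta_*)\ \le\ \phi_\cap(v,\theta_*)\qquad\text{for all }v,\theta. \tag{7}
$$

*In particular, (6) holds, and its outer extrema are attained at $\theta_*$ and $v_*$.*

**Proof.** *A maximizer gives a saddle point.* At a maximizer $\theta_*$ the energy is finite, so $A(\pi_*)$ is positive definite. The right inequality in (7) is $\ell_v\ge f$. For the left one, let $\theta\in\Theta$ and $\theta_\lambda=\theta_*+\lambda(\theta-\theta_*)$. Concavity, (5) and maximality give in turn, as $\lambda\searrow0$,

$$
\begin{aligned}
\lambda\big(\phi_\cap(v_*,\theta)-\phi_\cap(\theta_*)\big)
&\le\phi_\cap(v_*,\theta_\lambda)-\phi_\cap(\theta_*)\\
&=\phi_\cap(\theta_\lambda)-\phi_\cap(\theta_*)+o(\lambda)\ \le\ o(\lambda).
\end{aligned}
$$

Divide by $\lambda$ to obtain (7). This gives "$\ge$" in (6), and "$\le$" holds for any function.

*A maximizer exists.* Since $Z>0$, there is a bounded set of positive volume in $\mathbb R^n$ on which all $t_i(s_i)$ exceed some $\delta>0$. Let $\mathrm E$ denote the uniform average over this set. Under $\mathrm E$, each $s_i$ has a bounded density that vanishes outside a bounded subset of $\{t_i>\delta\}$. Hence, for some $c>0$ independent of $\theta$,

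$$
\hat Z_i\ge c\,\mathrm E\,e^{-\eta\kappa_i},\qquad Z_Q\ge c\,\mathrm E\,e^{\sum_i\kappa_i}\ge c\,e^{\sum_i\mathrm E\kappa_i},
$$

the last step by Jensen's inequality. With $W_i=\eta(\mathrm E\kappa_i-\kappa_i)$, this reads

$$
\phi_\cap(\theta)\le\text{const}-\tfrac2\eta\sum\nolimits_i\log\mathrm E\,e^{W_i}.
$$

As $\mathrm EW_i=0$ and $e^w\ge\max\{1+w,0\}$, we have $\mathrm E\,e^{W_i}\ge\max\{1,\frac12\mathrm E|W_i|\}$. Moreover, $\mathrm E|W_i|$ is a norm of $(\pi_i,b_i)$, because $s_i$ has a density. Thus $\phi_\cap(\theta)\to-\infty$ as $\|\theta\|\to\infty$. By Fatou's lemma $\phi_\cap$ is upper semicontinuous, so it attains its maximum on the closed set $\{\pi\succeq0\}$. The maximizer is unique because $h$ is strictly concave. ∎

The first half is the usual optimality argument for the sum of a smooth and a concave function [2, ch. II]. It never differentiates $h$, so it also covers maximizers on the boundary of $\Theta$. The second half is in the spirit of existence proofs for maximum likelihood estimates in exponential families [1].

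The first half also applies with $z$ held fixed, since at $u=\mathrm E_Q[u|y]$ the function $R(\cdot,u)$ is the tangent plane of $\min_{u'}R(\cdot,u')$. Thus, if $\theta$ maximizes $\min_{u'}\phi_\cap((z,u'),\cdot)$ and $A(\pi)$ is positive definite, then $\theta$ also maximizes $\phi_\cap((z,u),\cdot)$. This pair $(u,\theta)$ is the output of the penalized least squares routine $\mathtt{PLS}(z,\tilde\theta)$ of [11].

### 4.1 Consequences for the Algorithm

The duality proof is complete. We now record what it yields for the algorithm. Put

$$
\phi(v,\theta,\tilde\theta)=\phi_\cap(v,\theta)+\phi_\cup(\tilde\theta),\qquad
\phi(z,\tilde\theta)=\sup_\theta\inf_u\phi((z,u),\theta,\tilde\theta)\ \ge\ \phi(\tilde\theta).
$$

The routine $\mathtt{updateTTil}(z,\tilde\theta)$ makes one or more passes of

$$
(u,\theta)\leftarrow\mathtt{PLS}(z,\tilde\theta),\qquad(\mu,\rho)\leftarrow(Bu,z).
$$

This is the order of updates analysed in the Appendix of [11]. From a state $(z,\tilde\theta,\theta)$, one round of the algorithm runs as follows.

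1. Go through the iterates of an IL solver, starting at $\theta$ and ending at $\theta_*$.
2. At each iterate, try $z'=\mathrm{Var}_Q[s|y]$ and $\tilde\theta'=\mathtt{updateTTil}(z',\tilde\theta)$. Compare $a'=\phi(z',\tilde\theta')$ with $a=\phi(z,\tilde\theta)$.
3. Accept the first trial with $a-a'>\varepsilon\max\{|a|,|a'|,10^{-9}\}$. If there is none, stop.

As in the analysis of [11], we treat subproblems as solved exactly, so the list in step 1 is finite. We measure progress by

$$
D(v,\tilde\theta)=\tfrac2\eta\sum\nolimits_i\mathrm{KL}\big[N((Bu)_i,z_i)\,\big\|\,N(\mu_i,\rho_i)\big].
$$

**Theorem 3.** *Suppose that $\phi(\tilde\theta)$ is bounded below, that the starting value is finite, and that the IL and PLS problems encountered have maximizers with $\pi\succ0$.*

*(a) Each pass of $\mathtt{updateTTil}$ lowers $\phi(z,\cdot)$ by at least $D((z,u),\tilde\theta)$.*

*(b) For $\varepsilon>0$, the algorithm stops after finitely many rounds, at a point with $D(v_*,\tilde\theta)\le M\varepsilon$. The constant $M$ does not depend on $\varepsilon$.*

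*(c) Let $\tilde\theta_\infty$ be a limit point of the outputs as $\varepsilon\to0$, lying in the domain of $\phi$, whose IL maximizer has $\pi\succ0$. Then $\nabla\phi(\tilde\theta_\infty)=0$.*

The condition $\pi\succ0$ is implicit in the convergence argument of [11], which differentiates in $\tilde\theta$ at fixed $\theta_-$. The Appendix contains the proof of Theorem 3 and an example showing that this condition cannot simply be dropped. Theorem 2 does not need it.

## 5 Discussion

The recession theorem of [11] follows from one application of the inequality that defines $g^*$. Strong duality follows because the decoupling bound is a tangent plane. The theory of closed saddle functions and the general minimax theorem are no longer required, and we obtain an explicit saddle point along with the equality of values.

Theorem 3 makes precise the descent argument of [8, 11]. That argument controls energy values and limit points, and we do not claim convergence of the whole sequence of iterates. Nor do we settle the question raised in [11] of whether the first, "optimistic" trial of each round always descends.

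## Appendix

We write the outer bound as a Kullback-Leibler term, a device due to Heskes and Zoeter [5] and made explicit by Hasenclever et al. [3, Section 4.1]. Let $\mathrm E_i$ and $H_i$ denote expectation and entropy under $N((Bu)_i,z_i)$. The part of $\ell_v$ that depends on $\theta$ is $-2\sum_i\mathrm E_i\kappa_i$. Substituting $\eta\kappa_i=\tilde\kappa_i-\kappa_{-i}$ gives

$$
\phi(v,\theta,\tilde\theta)-D(v,\tilde\theta)
=\sigma^{-2}\|y-Xu\|^2-g^*(z)+\tfrac2\eta\sum\nolimits_i\big(H_i+\mathrm E_i\kappa_{-i}-\log\hat Z_i\big).
$$

For fixed $v$, the right side is a concave function of $\theta_-$ alone. Suppose that $\theta$ maximizes $\phi(v,\cdot,\tilde\theta)$ and has $\pi\succ0$. Then $\theta_-$ is a local, hence global, maximizer of this function. Therefore, for every $\tilde\theta'$,

$$
\phi(\tilde\theta')\le\phi(z,\tilde\theta')\le\sup_{\theta'}\phi(v,\theta',\tilde\theta')
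\le\phi(v,\theta,\tilde\theta)-D(v,\tilde\theta)+D(v,\tilde\theta'). \tag{8}
$$

**Proof of Theorem 3.** (a) By the remark on $\mathtt{PLS}$ in Section 4, (8) applies to its output, for which $\phi(v,\theta,\tilde\theta)=\phi(z,\tilde\theta)$. The update makes $D(v,\tilde\theta')=0$.

(b) Every accepted trial lowers $\phi(z,\tilde\theta)$ by more than $10^{-9}\varepsilon$, so there are finitely many. In the last round, the trial at $\theta_*$ is rejected. By (7) and strict concavity, $\phi(z_*,\tilde\theta)=\phi(\tilde\theta)$ and $\mathtt{PLS}(z_*,\tilde\theta)$ returns $(u_*,\theta_*)$. Part (a) now gives

$$
a'\le\phi(\tilde\theta)-D(v_*,\tilde\theta)\le a-D(v_*,\tilde\theta).
$$

Both $a$ and $a'$ lie between $\inf\phi$ and the starting value $a_0$. Rejection therefore implies $D(v_*,\tilde\theta)\le M\varepsilon$, with $M=\max\{|a_0|,|\inf\phi|,10^{-9}\}$.

(c) The function $\phi-\phi_\cup$ is a partial maximum of a jointly concave function, and it is finite by Theorem 2. Hence $\phi$ is continuous on its open domain. Let the outputs $\tilde\theta_j$ tend to $\tilde\theta_\infty$, with saddle points $(v_j,\theta_j)$. By (b), the means and variances specified by $v_j$ tend to those of $\tilde\theta_\infty$. Passing to the limit in (8) yields

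$$
\phi(\tilde\theta')\le\phi(\tilde\theta_\infty)+D_\infty(\tilde\theta'),
$$

where $D_\infty=\lim_jD(v_j,\cdot)$ is smooth, nonnegative and zero at $\tilde\theta_\infty$.

For a bound in the other direction, freeze $\theta_-$ at its IL optimum for $\tilde\theta_\infty$. This choice remains admissible for nearby $\tilde\theta'$, since $\pi\succ0$. It leaves $h$ constant, so it gives a smooth lower bound on $\phi$ that is exact at $\tilde\theta_\infty$. Squeezed between the two bounds, $\phi$ is differentiable there, with gradient $\nabla D_\infty(\tilde\theta_\infty)=0$. ∎

Finally, we show what can happen when the constraint $\pi\succeq0$ is active. Take $n=m=q=1$, $X=B=\sigma=\eta=1$, $y=0$ and $t(s)=\mathbf 1\{|s|\ge1\}$. Evaluating the energy at $\theta=0$ shows that $\phi\ge0$.

For $\mu=0$ and $\theta=0$, we have $Q=N(0,1)$, while the tilted distribution, proportional to $N(s|0,\rho)t(s)$, has mean $0$ and second moment above $1$. Hence $\partial_b\phi_\cap=0$ and $\partial_\pi\phi_\cap<0$, so $\theta=0$ solves both the IL and $\mathtt{PLS}(1,\tilde\theta)$. Started at $z=\rho=1$, $\mu=0$, $\theta=0$, the algorithm stops at once. Yet along $\mu=0$,

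$$
\phi(\tilde\theta)=-2\log\Pr\{|N(0,\rho)|\ge1\},
$$

which has a strictly negative derivative in $\rho$. An outer update that accounts for active constraints through Lagrange multipliers is given in [4].
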